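\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}
\usepackage[text={440pt,575pt},headheight=9pt,centering]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Det}{\operatorname{Det}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\EMTP}{\ensuremath{\mathrm{EMTP}_2}}
\newcommand{\Dt}{D_{\mathrm{tail}}}
\newcommand{\wt}{\widetilde}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Linear-Size Tail Sparsifiers]{Linear-Size Tail Sparsifiers for
Totally Positive H\"usler--Reiss Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
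A H\"usler--Reiss distribution is totally positive when its precision matrix is
a graph Laplacian. Such models can be simplified by sparsifying the Laplacian
spectrally and refitting it on the remaining edges. We ask how many edges are
needed to preserve the stable tail dependence function, which gives the limiting
probability that at least one of $d$ variables exceeds its threshold.
We first show that the refitting approach needs a superlinear number. For an
exchangeable model and $1\le\eta\le d^{1/16}$, the Laplacian refit on any graph
with $\eta d$ edges overestimates an extremal coefficient by a factor
$d^{\Omega(1/\eta)}$. We then show that a linear number suffices for a different
construction. Every totally positive model has a H\"usler--Reiss approximation
with $O(d/\varepsilon^9)$ edges that is spectrally close and preserves the whole
stable tail dependence function, including all extremal coefficients, within a
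factor $e^{\pm\varepsilon}$. No assumption on the graph or its weights is needed.
The approximation may use new edges and need not be totally positive.
For small $\varepsilon$ and $d\ge\varepsilon^{-2}$, any such approximation needs
$\Omega(d/\varepsilon)$ edges in the worst case.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Extremal graphical models describe the joint tail of a random vector through a
graph \citep{EH2020}. In the H\"usler--Reiss family, this graph is the support
of a precision matrix $\Theta$, which determines a variogram $\Gamma$
\citep{HES2025}. Extremal total positivity (\EMTP{}) holds exactly when $\Theta$
is a graph Laplacian \citep{REZ2023}. Building on this, \citet{EAR2026b} propose
\emph{Spectral-HR}, which applies the sparsifier of \citet{BSS2012} to a dense
estimate and refits the model on the selected edges. They show that the
sparsifier approximately preserves a Gaussian surrogate likelihood and the
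variogram. They also give a perturbation bound for the exponent measure density,
but leave its normalizing constant unbounded, and they ask for theory that is
more specific to the extremal setting.

That constant is one value of the \emph{stable tail dependence function}
$\Lambda_\Gamma$. This function describes events such as a flood at one or more
stations of a river network, for every choice of stations and return levels.
It is more sensitive than the variogram: in dimension $d$, a relative change of
$\delta$ in $\Gamma$ can change $\Lambda_\Gamma$ by a factor $d^{\Omega(\delta)}$.
Worst-case spectral or variogram guarantees are therefore informative about the
tail only at accuracy $O(1/\log d)$. This raises the question of whether
accurate tail probabilities require the number of edges per variable to grow
with $d$.

In this paper, we show that they do for Spectral-HR, but not for
H\"usler--Reiss graphical models in general. With exchangeable input, the refit
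needs $\Omega(d\log d)$ edges for a constant relative error, however the edges
are chosen (Theorem~\ref{thm:refit}). In contrast, every \EMTP{} model has an
approximation with $O(d/\varepsilon^9)$ edges that preserves $\Lambda_\Gamma$
within $e^{\pm\varepsilon}$ at all arguments (Theorem~\ref{thm:main}). It also
keeps the spectral guarantee, and it satisfies a bound on the full
log-likelihood (Corollary~\ref{cor:density}). Its graph need not be a subgraph,
and its precision matrix can have entries of either sign. The dependence on $d$
is optimal, and a polynomial dependence on $1/\varepsilon$ is necessary
(Theorem~\ref{thm:counting}).

The analysis has two parts. We construct a sparse model in which each row of the
variogram has few noticeable errors, with a bound on their number that does not
depend on $d$. We then prove a dimension-free Gaussian comparison inequality for
errors of this kind.

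\subsection*{Related work.}
Post-estimation sparsification was introduced for totally positive Gaussian
models by \citet{EAR2026a}. The variogram of a Laplacian is its effective
resistance metric, and sparsifiers for this metric were studied by
\citet{DKW2015}, \citet{Chu2018} and \citet{LWZ2024}. They need
$d\,\mathrm{polylog}(d)/\delta$ edges for relative error $\delta$, and are
subject to the loss described above.
The closest construction to ours is the sparsified Cholesky factorization of
\citet{KLPSS2016}. We borrow from it the elimination of weakly coupled blocks of
vertices with increasing accuracy. Its guarantee is spectral, and the control of
individual rows and of $\Lambda_\Gamma$ is what we add. Conditioning each
variable on a few predecessors goes back to \citet{Vecchia1988}; see
\citet{HSZ2024} for max-stable likelihoods. We choose the blocks using the
resistance curvature of \citet{DL2022}, and the predecessors using the theorem
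of \citet{MSS2015}.
Our comparison inequality starts from the soft-maximum interpolation of
\citet{Chatterjee2005}. Monotonicity of $\Lambda_\Gamma$ in $\Gamma$ is a known
Slepian-type fact; compare \citet{Mourtada2023}. The lower bounds use local test
vectors as in \citet{ST2018} and a counting argument in the spirit of
\citet{CKST2019}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $c$ and $C$ denote positive absolute constants that may change from
line to line.

\subsection{Precision Matrices, Laplacians, and Elimination}\label{sec:laplacians}

A \emph{precision matrix} is a positive semidefinite $d\times d$ matrix $\Theta$
with kernel $\mathrm{span}(\one)$. Its \emph{edges} are the pairs $\{i,j\}$ with
$i\ne j$ and $\Theta_{ij}\neq0$. It is a (connected) \emph{Laplacian} if its
off-diagonal entries are nonpositive. Its variogram is
$\Gamma_{ij}=(e_i-e_j)^\top\Theta^+(e_i-e_j)$. Fix a root $r\in[d]$ and set
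\[
G_{ij}:=\tfrac12(\Gamma_{ir}+\Gamma_{jr}-\Gamma_{ij}),\qquad
U_o(a):=G_{oo}-G_{ao}.
\]
After deleting row and column $r$, the matrices $G$ and $\Theta$ are inverse to
each other. We write $G_{ij}=\ip{v_i}{v_j}$ with $v_i\in\RR^{d-1}$ and $v_r=0$,
so that $\Gamma_{ij}=\|v_i-v_j\|^2$. Every $u\in\RR^d$ with $u_r=0$ has the form
$u_i=\ip{v_i}{y}$, and then $u^\top\Theta u=\|y\|^2$.

Let $\prec$ be an order on $[d]$ that starts with $r$. For $k\ne r$, write
$v_k=\sum_{j\prec k}P_{kj}v_j+\xi_k$, where $\sum_jP_{kj}=1$ and $\xi_k$ is
orthogonal to all $v_j$ with $j\prec k$. With $\sigma_k:=\|\xi_k\|$ and
$P_ku:=\sum_jP_{kj}u_j$,
\begin{equation}\label{eq:cholesky}
u^\top\Theta u=\sum_{k\ne r}\sigma_k^{-2}(u_k-P_ku)^2,
\qquad \sigma_k^2\le\Gamma_{kj}\quad\text{for }j\prec k.
\end{equation}

For a Laplacian $\Theta$ we use the following standard facts about electrical
networks \citep{LP2016}. First, $\Gamma$ is a metric, so
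\begin{equation}\label{eq:acute}
0\le\ip{v_a-v_b}{v_a-v_o}\le\min\{\Gamma_{ab},\Gamma_{ao}\},
\qquad 0\le U_o(a)\le\Gamma_{ao}.
\end{equation}
Second, the Schur complement of $\Theta$ onto a set $S$ with $|S|\ge2$ is a
Laplacian with variogram $\Gamma|_S$. Its quadratic form at $u|_S$ is at most
$u^\top\Theta u$. Let $w_{ab}$ be its edge weights, and put
\[
D_a:=\sum_bw_{ab},\qquad Q_{ab}:=w_{ab}/D_a,\qquad
\kappa_a:=\sum_bw_{ab}\Gamma_{ab}.
\]
Then $\Gamma_{ab}\ge1/D_a$ for $a\neq b$, so $\kappa_a\ge1$. Foster's theorem
gives $\sum_a\kappa_a=2(|S|-1)$. The number $1-\kappa_a/2$ is the resistance
curvature at $a$. For $a,o,o'\in S$, Kirchhoff's law reads
\begin{equation}\label{eq:kirchhoff}
\sum_bw_{ab}\ip{v_a-v_b}{v_o-v_{o'}}=\one\{a=o\}-\one\{a=o'\}.
\end{equation}
Third, suppose that $S$ contains $k$ and its predecessors. Then $P_k$ is the
distribution of the first predecessor of $k$ visited by the $Q$-walk from $k$,
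and $\sigma_k^2\ge1/D_k$.

We also use \citet[Theorem~1.4]{MSS2015}. The form below follows from theirs by
rescaling and adding deterministic vectors.

\begin{theorem}\label{thm:mss}
Let $Y_1,\dots,Y_n$ be independent random vectors with finite support. If
$\sum_k\EE Y_kY_k^\top\preceq MI$ and $\EE\|Y_k\|^2\le M$ for all $k$, then
$\sum_kY_kY_k^\top\preceq4MI$ with positive probability.
\end{theorem}

\subsection{H\"usler--Reiss Models and Tail Distance}\label{sec:hr}

Let $W$ be a centered Gaussian vector with $\Var(W_i-W_j)=\Gamma_{ij}$. The
stable tail dependence function of the H\"usler--Reiss model is
\begin{equation}\label{eq:stdf}
\Lambda_\Gamma(x):=\EE\max_{i\in[d]}\,x_i\exp\bigl(W_i-\tfrac12\Var W_i\bigr),
\qquad x\in[0,\infty)^d.
\end{equation}
It depends on $W$ only through $\Gamma$ \citep{KSH2009}. For a vector $X$ with
continuous margins $F_i$ in the domain of attraction of the model,
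\[
\Lambda_\Gamma(x)=\lim_{p\downarrow0}\,p^{-1}\,
\mathbb P\bigl(F_i(X_i)>1-px_i\text{ for some }i\bigr).
\]
The values $\Lambda_\Gamma(\one_J)$ for $J\subseteq[d]$ are the \emph{extremal
coefficients}. We compare two models by their \emph{tail distance}
\[
\Dt(\Gamma,\wt\Gamma):=\sup_{x\ne0}\,
\bigl|\log\Lambda_{\wt\Gamma}(x)-\log\Lambda_\Gamma(x)\bigr|.
\]
The associated max-stable distribution function is
$\exp(-\Lambda_\Gamma(e^{-y}))$. The associated multivariate Pareto density on
$\{y:\max_iy_i>0\}$ is
\begin{equation}\label{eq:density}
f_\Gamma(y)=\frac{(\Det\Theta/d)^{1/2}}{(2\pi)^{(d-1)/2}\Lambda_\Gamma(\one)}
\,e^{-y_r-q_\Gamma(y)/2},\qquad
q_\Gamma(y):=(y+\tfrac12\Gamma e_r)^\top\Theta\,(y+\tfrac12\Gamma e_r),
\end{equation}
where $\Det$ is the pseudo-determinant \citep{HES2025}.

Given $\Sigma=\Theta^+$ and a connected graph, the \emph{refit} is the Laplacian
$L$ supported on that graph which maximizes $\log\Det L-\tr(L\Sigma)$. This is
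the last step of Spectral-HR.

\section{Lower Bounds}\label{sec:lower}

Our first result shows that no choice of edges makes the refit accurate in the
tail with a bounded number of edges per variable.

\begin{theorem}\label{thm:refit}
Let $d\ge C$, and let $\Theta$ be the Laplacian whose variogram has all
off-diagonal entries equal to $\tfrac12\log d$.
\begin{enumerate}
\item For $0<\delta\le\frac12$, the Laplacian $\wt\Theta=(1-\delta)\Theta$
satisfies $\Lambda_{\wt\Gamma}(\one)\ge d^{c\delta}\Lambda_\Gamma(\one)$.
\item Let $1\le\eta\le d^{1/16}$, and let $\wt\Theta$ be a Laplacian with at most
$\eta d$ edges and $\tr\wt\Theta\le\tr\Theta$. Then some nonempty
$J\subseteq[d]$ satisfies
\[
\Lambda_{\wt\Gamma}(\one_J)\ge d^{c/\eta}\,\Lambda_\Gamma(\one_J).
\]
This applies to the refit on every connected graph with at most $\eta d$ edges.
\end{enumerate}
\end{theorem}

On this input, Spectral-HR thus needs at least
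$c\,d\min\{\varepsilon^{-1}\log d,\,d^{1/16}\}$ edges to reach tail distance
$\varepsilon$. The same is true of every Laplacian sparsifier that preserves the
weighted degrees. The next bound is smaller, but it holds for all
H\"usler--Reiss approximations.

\begin{theorem}\label{thm:counting}
Let $0<\varepsilon\le c$ and $d\ge\varepsilon^{-2}$. There is a Laplacian
$\Theta$ such that every precision matrix $\wt\Theta$ with
$\Dt(\Gamma,\wt\Gamma)\le\varepsilon$ has at least $c\,d/\varepsilon$ edges.
\end{theorem}

\section{Tail Sparsifiers of Linear Size}\label{sec:upper}

\subsection{Theory}

Our main result removes the dependence on the dimension.

\begin{theorem}\label{thm:main}
Let $\Theta$ be a Laplacian on $d$ vertices, let $r\in[d]$, and let
$0<\varepsilon\le\frac12$. There is a precision matrix $\wt\Theta$, not
necessarily a Laplacian, with at most $Cd/\varepsilon^9$ edges such that
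\[
\Dt(\Gamma,\wt\Gamma)\le\varepsilon,\qquad
(1-\varepsilon)\Theta\preceq\wt\Theta\preceq(1+\varepsilon)\Theta,\qquad
\wt\Gamma e_r=\Gamma e_r .
\]
\end{theorem}

The theorem combines two statements. The first strengthens the entrywise
variogram guarantee of \citet[Theorem~4.1]{EAR2026b}. In addition to bounding the
largest error, it bounds the number of errors of each size in every row.

\begin{theorem}\label{thm:rows}
There is an absolute constant $A\ge1$ with the following property. For every
Laplacian $\Theta$, root $r$ and $0<\delta\le\frac12$, there is a precision
matrix $\wt\Theta$ with at most $Ad/\delta^4$ edges such that
$\wt\Gamma e_r=\Gamma e_r$,
\begin{equation}\label{eq:uniform}
(1-\delta)\Theta\preceq\wt\Theta\preceq(1+\delta)\Theta,\qquad
|\wt\Gamma_{ij}-\Gamma_{ij}|\le\delta\,\Gamma_{ij}\quad\text{for all }i,j,
\end{equation}
and, for every $i\in[d]$ and $0<s\le\delta$,
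\begin{equation}\label{eq:rows}
\#\bigl\{j:|\wt\Gamma_{ij}-\Gamma_{ij}|>s(1+\Gamma_{ij})^2\bigr\}
\le\exp\bigl(A\log^2(1/s)\bigr).
\end{equation}
\end{theorem}

The second statement converts this property into a bound on the tail distance.

\begin{theorem}\label{thm:comparison}
Let $\Theta$ be a Laplacian, and let $\wt\Theta$ be a precision matrix satisfying
\eqref{eq:uniform} and \eqref{eq:rows} for some $A\ge1$ and $0<\delta\le\frac12$.
Then $\Dt(\Gamma,\wt\Gamma)\le C_A\sqrt\delta\,\log^3(1/\delta)$, where $C_A$
depends only on $A$.
\end{theorem}

Since $\sqrt\delta\log^3(1/\delta)\le C\delta^{4/9}$, the choice
$\delta=c\,\varepsilon^{9/4}$ proves Theorem~\ref{thm:main}. That theorem also
controls both distributions associated with the model.

\begin{corollary}\label{cor:density}
In Theorem~\ref{thm:main}, the two max-stable distribution functions differ
everywhere by at most $\varepsilon$. The multivariate Pareto densities satisfy
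\[
\bigl|\log f_{\wt\Gamma}(y)-\log f_\Gamma(y)\bigr|
\le\varepsilon\bigl(d+\tfrac12q_\Gamma(y)\bigr)
\qquad\text{whenever }\max_iy_i>0.
\]
\end{corollary}

This bound includes the normalizing constant and has no condition on $\Theta$
beyond total positivity. For comparison, the hypothesis of
\citet[Corollary~4.2]{EAR2026b} implies
$\varepsilon\|\Gamma\|_2\|\Theta\|_2<2$. Since
$\|\Gamma\|_2\ge\one^\top\Gamma\one/d=2\tr\Theta^+\ge2(d-1)/\|\Theta\|_2$, it
forces $\varepsilon<1/(d-1)$. At that accuracy, the edge bound of their
sparsifier exceeds $\binom d2$.

\subsection{The Construction}\label{sec:construction}

The model of Theorem~\ref{thm:rows} is obtained in three steps.

\smallskip\noindent
\textbf{Step 1: Order.} Starting from $S_0=[d]$, repeatedly remove a block
$F_t\subset S_t$ and put $S_{t+1}=S_t\setminus F_t$, until a set $S_T\ni r$ of
bounded size remains. The order $\prec$ lists $S_T$ first, followed by
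$F_{T-1},\dots,F_0$. Each block is weakly coupled and has almost nonnegative
curvature, which keeps errors from being amplified. Its vertices carry little
current from other vertices to the root, which keeps errors local.

\smallskip\noindent
\textbf{Step 2: Sparsify.} For $k\in F_t$, replace $P_k$ by a probability vector
$\wt P_k$ with $O(\delta^{-2}(d/|S_t|)^{1/4})$ nonzero entries. The choices in
round $t$ are made before $F_{t+1}$ is selected.

\smallskip\noindent
\textbf{Step 3: Match variances.} Put $\wt G=G$ on $S_T\times S_T$. For
$k\notin S_T$, in increasing order, extend $\wt G$ symmetrically by
\begin{equation}\label{eq:recursion}
\wt G_{ko}:=\sum_j\wt P_{kj}\wt G_{jo}\quad(o\prec k),\qquad
\wt G_{kk}:=G_{kk}.
\end{equation}

\smallskip
The result has a factorization \eqref{eq:cholesky} with $O(d/\delta^2)$ nonzero
coefficients. Step~3 takes the place of the refit. It matches the variogram
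between each vertex and the root, whereas the refit matches it on the edges
that it uses.

\section{Discussion}\label{sec:discussion}

For totally positive H\"usler--Reiss models, the number of edges per variable
needed for tail distance $\varepsilon$ is bounded independently of $d$. For small
$\varepsilon$ and large $d$, its worst-case value lies between $c/\varepsilon$
and $C/\varepsilon^9$. The Laplacian refit cannot attain a bound of this kind, so
the obstacle lies in the method and not in the sparsity of the graph.

Several questions remain. We do not know whether $\wt\Theta$ can be chosen to be
a Laplacian, or a reweighted subgraph of $\Theta$. Theorem~\ref{thm:refit}
excludes only Laplacians whose trace does not increase. We also do not know the
correct exponent of $\varepsilon$. Finally, Theorem~\ref{thm:main} is an
existence result about approximating a given model. Its constants are very large,
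and we make no claim about running time or empirical performance. It would be
useful to test whether the variance matching of Step~3 improves tail estimates
in practice.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Gaussian Interpolation Lemmas}\label{sec:interpolation}

For $\beta>1$ and $y\in\RR^d$, let
\[
M(y):=\Bigl(\sum_ie^{\beta y_i}\Bigr)^{1/\beta},\qquad
p_i(y):=e^{\beta y_i}/M(y)^\beta .
\]
Fix $x\in(0,\infty)^d$. For a covariance matrix $R$, write $\EE_R$ for the
expectation at $y_i=\log x_i+W_i-R_{ii}/2$, where $W\sim N(0,R)$. As
$\beta\to\infty$, $\EE_RM$ converges to \eqref{eq:stdf}. Bounds on
\eqref{eq:stdf} extend to $x\in[0,\infty)^d$ by continuity.

\begin{lemma}\label{lem:interpolation}
Let $R_t=(1-t)R_0+tR_1$, where $R_0,R_1$ are covariance matrices with variograms
$\Gamma^0,\Gamma^1$. Then
\[
\frac{d}{dt}\EE_{R_t}M=\frac{\beta-1}2\sum_{i<j}
(\Gamma^1_{ij}-\Gamma^0_{ij})\,\EE_{R_t}[Mp_ip_j].
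\]
In particular, $\Lambda_\Gamma(x)$ is nondecreasing in $\Gamma$ for the entrywise
order.
\end{lemma}

\begin{proof}
We have $\partial_iM=Mp_i$ and
$\partial_i\partial_jM=M(\beta p_i\one\{i=j\}-(\beta-1)p_ip_j)$. With
$\dot R=R_1-R_0$, Gaussian integration by parts shows that the derivative is
\[
\frac12\sum_{i,j}\dot R_{ij}\,\EE\,\partial_i\partial_jM
-\frac12\sum_i\dot R_{ii}\,\EE\,\partial_iM
=\frac{\beta-1}2\,\EE\Bigl[M\Bigl(\sum_i\dot R_{ii}p_i
-\sum_{i,j}\dot R_{ij}p_ip_j\Bigr)\Bigr].
\]
Since $\sum_ip_i=1$, this is the stated expression.
\end{proof}

The next lemma says that two distant coordinates rarely compete for the maximum.
It uses total positivity through \eqref{eq:acute}.

\begin{lemma}\label{lem:twopoint}
Let $\Theta$ be a Laplacian and let $R\succeq G/2$. If $\Gamma_{ij}\ge8$, then
\[
(\beta-1)\,\EE_R[Mp_ip_j]\le e^{-\Gamma_{ij}/64}\,\EE_R[M(p_i+p_j)].
\]
\end{lemma}

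\begin{proof}
Let $s=\sqrt{\Gamma_{ij}/2}\ge2$ and
$u_l=\ip{v_l}{v_i-v_j}/\sqrt{2\Gamma_{ij}}$. Then $uu^\top\preceq G/2\preceq R$
and $u_i-u_j=s$. By \eqref{eq:acute}, $u_j\le u_l\le u_i$ for all $l$. We can
therefore write $y_l=y_l'+Zu_l-u_l^2/2$ with a standard normal $Z$ independent of
$y'$. We prove the inequality conditionally on $y'$.

Adding a constant $a$ to all $u_l$ replaces $Z$ by $Z-a$ in the $p_l$ and in $M$,
and multiplies $M$ by $e^{aZ-a^2/2}$. By a change of measure, neither expectation
changes. So we may assume that $u_i=s/2$ and $u_j=-s/2$. Let $z_0$ be the value
of $Z$ at which $y_i=y_j$. By the symmetry between $i$ and $j$, assume $z_0\le0$.

Let $\varphi$ be the standard normal density, and regard $h:=p_i^{1-1/\beta}$ as
a function of $Z=z$. Since $Mp_i=e^{y_i}h$, the measure $Mp_i\varphi(z)\,dz$ is a
constant multiple of $\nu(dz):=h(z)\varphi(z-s/2)\,dz$. Moreover,
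\[
h'=(\beta-1)\,h\sum_lp_l(u_i-u_l)\ge(\beta-1)\,s\,p_jh .
\]
Thus $h$ is nondecreasing, so $\nu(\RR)\ge h(s/4)/2$, and
\[
(\beta-1)\int_{-\infty}^{s/4}p_j\,d\nu
\le\frac{\varphi(s/4)\,h(s/4)}{s}\le\varphi(s/4)\,\nu(\RR).
\]
For $z\ge s/4$ we have $p_j\le e^{-\beta s(z-z_0)}\le e^{-\beta s^2/4}$, and
hence $(\beta-1)p_j\le e^{-s^2/4}$. Finally,
$\varphi(s/4)+e^{-s^2/4}\le e^{-s^2/32}$ for $s\ge2$.
\end{proof}

\subsection{Elimination Lemmas}\label{sec:elimination}

Here $\Theta$ is a Laplacian and $\alpha:=10^{-5}$. For $o\prec k$ and
$j\prec k$, define
\begin{equation}\label{eq:load}
a_{ko}(j):=\frac{(G_{jo}-G_{ko})^2}
{\sigma_k^2\,(1+U_o(k))^2\,(1+U_o(j))},
\end{equation}
and put $a_{ko}=0$ if $o\not\prec k$. This measures how much a step from $k$ to
$j$ is felt at $o$. The first lemma selects a block.

\begin{lemma}\label{lem:block}
Let $r\in S\subseteq[d]$ with $|S|\ge2/\alpha$, and let $m$ be a nonnegative
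vector on $S$ with sum $d$. There are $\rho\in\{\alpha,\frac12\}$, a set
$F\subseteq S\setminus\{r\}$ with $|F|\ge\rho|S|/120$, and numbers
$b_o\ge\max\{1,m_o|S|/d\}$ for $o\in S$, with the following properties. In any
order that lists $S\setminus F$ and then $F$ before all other vertices, for
$k\in F$ and $o\in S$,
\begin{gather}
\sum_jP_{kj}\Gamma_{kj}\le(2+8\alpha\rho)\sigma_k^2,\qquad
\sum_{j\in F}P_{kj}\Gamma_{kj}\le\tfrac19\sigma_k^2,\label{eq:block1}\\
b_k+\sum_{l\in S}b_l\,P_ka_{kl}\le C,\qquad
\sum_{l\in F}P_la_{lo}\le2,\qquad
\sum_{l\in F}P_{lo}\le2b_o.\label{eq:block2}
\end{gather}
Moreover, for all $u\in\RR^d$,
\begin{equation}\label{eq:block3}
\sum_{k\in F}\sigma_k^{-2}\sum_jP_{kj}(u_j-u_k)^2\le5\,u^\top\Theta u .
\end{equation}
\end{lemma}

\begin{proof}
We work in the Schur complement on $S$, and write $n=|S|$.

\emph{Step 1 (a weakly coupled set).}
For some $\rho\in\{\alpha,\frac12\}$, at least $\rho n$ vertices satisfy
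$\kappa_a\le2+4\alpha\rho$. Indeed, if $\alpha n$ vertices have $\kappa_a\le2$,
take $\rho=\alpha$. Otherwise Foster's theorem and $\kappa_a\ge1$ give
$\sum_a(\kappa_a-2)_+\le\sum_a(2-\kappa_a)_+<\alpha n$, and $\rho=\frac12$ works
by Markov's inequality.

Discard $r$. Partition the rest of these vertices into $30$ classes so as to
minimize the sum of $w_{ab}\Gamma_{ab}$ within classes. By minimality, the
largest class $F'$ satisfies
\[
|F'|\ge\rho n/60,\qquad
\sum_{b\in F'}w_{ab}\Gamma_{ab}\le\kappa_a/30\le\tfrac1{10}\quad(a\in F').
\]
Let $Q'$ be the restriction of $Q$ to $F'\times F'$. Since
$Q_{ab},Q_{ba}\le w_{ab}\Gamma_{ab}$, its row and column sums are at most
$\frac1{10}$. Those of $N:=(I-Q')^{-1}$ are then at most $\frac{10}9$.
Reversibility gives $D_kN_{ka}=D_aN_{ak}$.

\emph{Step 2 (discarding influential vertices).}
For $o\in S$, let $\psi_o:=1/(1+U_o)$ and
$g_o(a):=\sum_bw_{ab}(\psi_o(b)-\psi_o(a))$. By \eqref{eq:kirchhoff},
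$\sum_bw_{ab}(U_o(b)-U_o(a))=\one\{a=o\}-\one\{a=r\}$. Convexity of
$s\mapsto1/(1+s)$ now gives $g_o(o)\ge-1$, and $g_o(a)\ge0$ for $a\ne o$. As
$\sum_ag_o(a)=0$, we obtain $\sum_{a\ne o}g_o(a)\le1$. Define
\[
A_{ko}:=\sum_{a\in F'\setminus\{o\}}N_{ak}\,g_o(a)\quad(k\in F'),\qquad
b_o:=1+\frac{m_on}d+\sum_{a\in F'}Q_{ao}.
\]
Then $\sum_kA_{ko}\le2$ and $\sum_ob_o\le3n$. Hence
$\sum_{k\in F'}(b_k+\sum_ob_oA_{ko})\le9n$. Let $F$ consist of those $k\in F'$
whose term is at most $18n/|F'|$. This threshold is at most $C$, and
$|F|\ge|F'|/2$.

\emph{Step 3 (verification).}
Let $(X_s)$ be the $Q$-walk from $k\in F$, and let $\tau$ be the time at which it
first visits a predecessor of $k$. It stays in $F$ before time $\tau$. So, for
$g\ge0$,
\begin{equation}\label{eq:occupation}
\sigma_k^{-2}\,\EE\sum_{s<\tau}\frac{g(X_s)}{D_{X_s}}
\le D_k\sum_{a\in F'}N_{ka}\frac{g(a)}{D_a}=\sum_{a\in F'}N_{ak}\,g(a).
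\end{equation}

We have $G_{bb}-G_{aa}=\Gamma_{ab}-2\ip{v_a-v_b}{v_a}$. For $a\ne r$, averaging
and \eqref{eq:kirchhoff} give $\sum_bQ_{ab}G_{bb}-G_{aa}=(\kappa_a-2)/D_a$.
Averaging the same identity against $P_k$ gives
$\sum_jP_{kj}G_{jj}-G_{kk}=\sum_jP_{kj}\Gamma_{kj}-2\sigma_k^2$. Optional
stopping and \eqref{eq:occupation} with $g=4\alpha\rho$ yield the first bound in
\eqref{eq:block1}. If $X_\tau\in F$, the triangle inequality gives
$\Gamma_{kX_\tau}\le\sum_{s<\tau}\Gamma_{X_sX_{s+1}}\one\{X_{s+1}\in F\}$. The
second bound follows from \eqref{eq:occupation} with $g=\frac1{10}$.

For $o\prec k$ we have $P_kU_o=U_o(k)$, because $\xi_k\perp v_o$. The identity
\[
\frac1{1+s'}-\frac1{1+s}+\frac{s'-s}{(1+s)^2}=\frac{(s'-s)^2}{(1+s)^2(1+s')}
\]
then shows that $P_ka_{ko}=\sigma_k^{-2}(P_k\psi_o-\psi_o(k))$. The walk avoids
$o$ before time $\tau$. By optional stopping and \eqref{eq:occupation},
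$P_ka_{ko}\le A_{ko}$. This gives the first two bounds in \eqref{eq:block2}. The
third follows from $P_{lo}\le\sum_{a\in F'}N_{la}Q_{ao}$.

Finally, Cauchy--Schwarz gives
$(u_{X_\tau}-u_k)^2\le2\sum_{s<\tau}2^s(u_{X_{s+1}}-u_{X_s})^2$. By
reversibility, $\sum_kD_k(Q'^s)_{ka}\le10^{-s}D_a$. The left side of
\eqref{eq:block3} is therefore at most
$2\sum_{s\ge0}5^{-s}\sum_{a,b}w_{ab}(u_a-u_b)^2\le5u^\top\Theta u$.
\end{proof}

The second lemma sparsifies the block. For a probability vector $\wt P_k$ on the
predecessors of $k$, write
\[
\zeta_k:=\sum_j(\wt P_{kj}-P_{kj})v_j,\qquad \wt A_{ko}:=\wt P_ka_{ko}.
\]

\begin{lemma}\label{lem:sample}
In the setting of Lemma~\ref{lem:block}, let $K\ge C$ be an integer. There are
probability vectors $\wt P_k$, $k\in F$, each supported on at most $K$
predecessors of $k$, such that for all $k\in F$ and $o\in S$:
\begin{enumerate}
\item[(a)] $\Gamma_{kj}\le K(\sigma_k^2+U_k(j))$ whenever $\wt P_{kj}>0$;
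\item[(b)] $\sum_j\wt P_{kj}\Gamma_{kj}\le(2+8\alpha\rho+CK^{-1/2})\sigma_k^2$
and $\sum_{j\in F}\wt P_{kj}\Gamma_{kj}\le\frac18\sigma_k^2$;
\item[(c)] $\|\zeta_k\|\le CK^{-1/2}\sigma_k$ and
$|\ip{\zeta_k}{v_k}|\le CK^{-1/2}\sigma_k^2$;
\item[(d)] $\sum_{l\in F}\sigma_l^{-2}\zeta_l\zeta_l^\top\preceq CK^{-1}I$;
\item[(e)] $\sum_{l\in F}\wt A_{lo}\le C$, \ $\sum_{l\in F}\wt P_{lo}\le Cb_o$, \
and $\sum_{l\in S}b_l\wt A_{kl}\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1 (one vertex).}
Fix $k$, and let $\gamma:=\sum_jP_{kj}\Gamma_{kj}\le3\sigma_k^2$. Call $j$
admissible if it satisfies the inequality in (a). An inadmissible $j$ has
$\Gamma_{kj}>K\sigma_k^2$ and $U_k(j)<\Gamma_{kj}/K$. Hence
\begin{equation}\label{eq:dropped}
\sum_{j\text{ inadmissible}}P_{kj}\le\frac3K,\qquad
\sum_{j\text{ inadmissible}}P_{kj}U_k(j)\le\frac{3\sigma_k^2}K .
\end{equation}
Draw $K$ independent predecessors with probabilities $P_{kj}\Gamma_{kj}/\gamma$.
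For each admissible draw $j$, place mass $\gamma/(K\Gamma_{kj})$ at $j$. Call the
resulting vector $\widehat P$. Its mean is the restriction of $P_k$ to the
admissible vertices, and for any function $g$,
\[
\Var(\widehat Pg)\le\frac1K\sum_jP_{kj}\frac{\gamma}{\Gamma_{kj}}\,g(j)^2 .
\]
This is at most $3P_k(g^2)/K$. If $|g(j)|\le\Gamma_{kj}$ for all $j$, it is also
at most $9\sigma_k^4/K$. By \eqref{eq:dropped} and Cauchy--Schwarz,
\begin{equation}\label{eq:mse}
\EE(\widehat Pg-P_kg)^2\le6P_k(g^2)/K .
\end{equation}

Apply \eqref{eq:mse} to $g=1$ and to the coordinates of $v_j-v_k$. Apply the
second variance bound to $\Gamma_{kj}$, $\Gamma_{kj}\one\{j\in F\}$ and $U_k(j)$.
The first two of these are only biased downward, and the bias of the third is
bounded in \eqref{eq:dropped}. Note also that
$\ip{\zeta_k}{v_k}=P_kU_k-\wt P_kU_k$ and $P_kU_k=\sigma_k^2$. By Chebyshev's
inequality and \eqref{eq:block1}, there is an event of probability at least
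$\frac12$ on which $|\widehat P\one-1|\le CK^{-1/2}\le\frac12$ and
$\wt P_k:=\widehat P/\widehat P\one$ satisfies (a)--(c). Condition on this event.
Expectations of nonnegative variables at most double, so
\begin{equation}\label{eq:conditioned}
\EE\wt P_{kj}\le4P_{kj},\qquad
\EE\ip{\zeta_k}{y}^2\le\frac CK\sum_jP_{kj}\ip{v_j-v_k}{y}^2\quad
\text{for all }y.
\end{equation}

\emph{Step 2 (all vertices).}
Make these choices independently for $k\in F$. Let $Y_k$ be the direct sum of
the four vectors
\[
\frac{\sqrt K\,\zeta_k}{\sigma_k},\qquad
\Bigl(\pm\sqrt{\wt A_{ko}}\Bigr)_{o\in S},\qquad
\Bigl(\pm\sqrt{\wt P_{ko}/b_o}\Bigr)_{o\in S},\qquad
\pm\Bigl(\sum_ob_o\wt A_{ko}\Bigr)^{1/2}e_k,
\]
where all signs are independent and uniform. Then $\sum_k\EE Y_kY_k^\top$ is
block diagonal, and its last three blocks are diagonal. The first block is at
most $CI$ by \eqref{eq:conditioned} and \eqref{eq:block3}. The others are at most
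$CI$ by \eqref{eq:conditioned} and \eqref{eq:block2}. Also $\EE\|Y_k\|^2\le C$,
by (c), \eqref{eq:block2} and $b_o\ge1$. Theorem~\ref{thm:mss} gives an outcome
with $\sum_kY_kY_k^\top\preceq CI$. Its first block gives (d), and its remaining
diagonal entries give (e).
\end{proof}

\subsection{Proofs for Section~\ref{sec:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:refit}]
\emph{Step 1 (sensitivity).}
Let $|J|\ge\sqrt d$ and $0<\delta\le1$. We claim that
\begin{equation}\label{eq:sensitivity}
\wt\Gamma\ge(1+\delta)\Gamma\ \text{ on }J\times J
\quad\Longrightarrow\quad
\Lambda_{\wt\Gamma}(\one_J)\ge d^{c\delta}\Lambda_\Gamma(\one_J).
\end{equation}
By Lemma~\ref{lem:interpolation}, we may assume that
$\wt\Gamma=(1+\delta)\Gamma$ on $J\times J$. Let $Z$ be the maximum of $|J|$
independent standard normals. For large $d$, $\EE Z\ge0.9\sqrt{\log d}$. The
extremal coefficient of the constant variogram $2s^2$ is
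$\theta(s)=\EE e^{sZ-s^2/2}$, and
\[
(\log\theta)'(s)=\EE[Ze^{sZ}]/\EE e^{sZ}-s\ge\EE Z-s .
\]
Integrating from $s=\frac12\sqrt{\log d}$ to
$s=\frac12\sqrt{(1+\delta)\log d}$ proves \eqref{eq:sensitivity}, and hence
part~(1).

\emph{Step 2 (many large resistances).}
For part~(2), it suffices to find $J$ with $|J|\ge\sqrt d$ on which
$\wt\Gamma\ge(1+\frac1{64\eta})\Gamma$. This statement is invariant under a common
rescaling, so let $\Gamma_{ij}=2$ for $i\ne j$ and $\tr\Theta=d-1$. Scaling
$\wt\Theta$ up only decreases $\wt\Gamma$, so assume $\tr\wt\Theta=d-1$.

Let $w_{il}$ and $D_i$ be the weights and weighted degrees of $\wt\Theta$. Let
$B$ be the set of vertices with $D_i\le2$ and at most $64\eta^2$ neighbors. At
most $d/(32\eta)$ vertices have more neighbors than this. With
$H:=\sum_{i:D_i>2}D_i$,
\[
\sum_{i\in B}(1-D_i)\ge\frac H2-\frac d{32\eta},\qquad
\sum_{i,l\in B}w_{il}\ge d-1-2H-\frac d{8\eta}.
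\]
If $H\le d/8$, the second sum is at least $d/2$, and Cauchy--Schwarz gives
$\sum_{i,l\in B}w_{il}^2\ge d/(8\eta)$. Put
$\mathcal E_i:=D_i-\frac12\sum_{l\in B}w_{il}^2$. Whether or not $H\le d/8$, we
obtain $\sum_{i\in B}(1-\mathcal E_i)\ge d/(32\eta)$.

For $i\in B$, the vector $u^i:=e_i+\frac12\sum_{l\in B}w_{il}e_l$ satisfies
$0\le(u^i)^\top\wt\Theta u^i\le\mathcal E_i$. So each term $1-\mathcal E_i$ is at
most $1$, and at least $d/(64\eta)$ vertices of $B$ have
$\mathcal E_i\le1-\frac1{64\eta}$. Among them, greedily choose a set $J$ with
pairwise distances at least $4$ in the graph induced on $B$. Then
$|J|\ge d/(2^{25}\eta^7)\ge\sqrt d$ for large $d$. For distinct $i,j\in J$, the
supports of $u^i$ and $u^j$ are disjoint and nonadjacent. With $u=u^i-u^j$,
\[
\wt\Gamma_{ij}\ge\frac{(u_i-u_j)^2}{u^\top\wt\Theta u}
\ge\frac4{\mathcal E_i+\mathcal E_j}\ge2\Bigl(1+\frac1{64\eta}\Bigr).
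\]

\emph{Step 3 (the refit).}
A refit $L$ is optimal among its positive multiples, so $\tr(L\Sigma)=d-1$. Here
$\Sigma$ is a multiple of $I-\frac1d\one\one^\top$, so $\tr L=\tr\Theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counting}]
Let $k=\lfloor c_1/\varepsilon\rfloor$ for a small absolute constant $c_1$, so
that $1\le k\le\sqrt d$, and let $\tau=1/(5k)$. Take $2k$ disjoint blocks of
$b=\lfloor(d-1)/(2k)\rfloor$ non-root vertices. Join each of the first $k$ blocks
to each of the last $k$ by a perfect matching. This gives
$(b!)^{k^2}\ge e^{cdk\log d}$ graphs of maximum degree $k$.

For such a graph with adjacency matrix $H$, let $\Theta$ be the Laplacian that
equals $I-\tau H$ off the root. Then $G=\sum_{s\ge0}\tau^sH^s$ off the root, and
the entries of $H^s$ are at most $k^{s-1}$ for $s\ge1$. So the entries of
$G-I-\tau H$ lie in $[0,\tau/4]$, and the off-diagonal entries of $\Gamma$ lie in
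$[1,3]$.

The bivariate extremal coefficient is $2\Phi(\sqrt{\Gamma_{ij}}/2)$, where $\Phi$
is the standard normal distribution function. Hence
$\Dt(\Gamma,\wt\Gamma)\le\varepsilon$ implies
$|\wt\Gamma_{ij}-\Gamma_{ij}|\le C\varepsilon$. For small $c_1$, this gives
$|\wt G_{ij}-G_{ij}|<\tau/4$. Thus the numbers $\wt G_{ij}-\tau/2$, over distinct
non-root $i,j$, are nonzero, and their signs determine $H$.

Suppose that every such $\Theta$ has an approximation with at most $m$ edges. We
may assume $m\le n:=\binom{d-1}2$. There are at most $d^{2m}$ sets of $m$ edges.
On each, Cramer's rule shows that the signs above are those of $n$ polynomials of
degree at most $d$ in the $m$ edge weights. By \citet{Warren1968}, $n\ge m$ real
polynomials of degree at most $d$ in $m$ variables take at most $(4edn/m)^m$ sign
patterns without zeros. Hence $cdk\log d\le Cm\log d$, and $m\ge cd/\varepsilon$.
\end{proof}

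\subsection{Proofs for Section~\ref{sec:upper}}

\begin{proof}[Proof of Theorem~\ref{thm:rows}]
Let $K=\lceil C_0/\delta^2\rceil$ for a large absolute constant $C_0$. The
constants $C$ in Steps 1--4 do not depend on $K$.

\emph{Step 1 (rounds).}
Given $S_t$, put $z_t:=(|S_t|/d)^{1/8}$ and $K_t:=\lceil Kz_t^{-2}\rceil$. Stop,
with $T=t$, if $|S_t|<2/\alpha$. The vectors $\wt P_k$ chosen so far define a
walk from each vertex, which moves down the order until it enters $S_t$. Let
$m_o$ be the sum, over all $d$ starting vertices, of the probability that it
enters $S_t$ at $o$. Apply Lemmas~\ref{lem:block} and~\ref{lem:sample} to $S_t$,
$m$ and $K_t$. They give $F_t$, $\rho_t$, weights $b^t$, and $\wt P_k$ for
$k\in F_t$. We have
\begin{equation}\label{eq:decay}
z_{t+1}\le(1-\rho_t/960)\,z_t,\qquad\rho_t\ge\alpha .
\end{equation}
On $S_T$, keep $\wt P_k=P_k$, so that $\zeta_k=0$. Define $\wt G$ by
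\eqref{eq:recursion}, and let $E:=\wt G-G$. The diagonal and row $r$ of $E$
vanish.

Call a pair of vertices \emph{active} if they are distinct and not both in $S_T$.
Then $E$ vanishes on inactive pairs. For an active pair, we always denote the
later vertex by $k\in F_t$ and the earlier one by $o$. By \eqref{eq:recursion},
\begin{equation}\label{eq:error}
E_{ko}=\ip{\zeta_k}{v_o}+\sum_l\wt P_{kl}E_{lo}.
\end{equation}
The \emph{pair chain} replaces $k$ by a draw from $\wt P_k$, and is killed when
it reaches an inactive pair.

\emph{Step 2 (uniform error).}
For an active pair, $\sum_l\wt P_{kl}(v_l-v_k)=\zeta_k-\xi_k$ and
$\ip{\xi_k}{v_o-v_k}=-\sigma_k^2$. Using (b), (c) and $\sigma_k^2\le\Gamma_{ko}$,
\begin{equation}\label{eq:growth}
\sum_l\wt P_{kl}\Gamma_{lo}
=\Gamma_{ko}+\sum_l\wt P_{kl}\Gamma_{kl}-2\sigma_k^2-2\ip{\zeta_k}{v_o-v_k}
\le(1+10\alpha\rho_t)\Gamma_{ko}
\end{equation}
for large $K$. By (b) and \eqref{eq:cholesky},
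$\sum_{l\in F_t}\wt P_{kl}\le\frac18$. The triangle inequality then gives
$\sum_{l\in F_t}\wt P_{kl}\Gamma_{lo}\le\frac14\Gamma_{ko}$.

Let $z(i):=z_t$ for $i\in F_t$ and $z(i):=z_T$ for $i\in S_T$. Set
$\Psi_{ij}:=(z(i)+z(j))\Gamma_{ij}\le2\Gamma_{ij}$. Since $z(o)\le z_t$, the last
two bounds and \eqref{eq:decay} yield
\begin{equation}\label{eq:contraction}
\sum_l\wt P_{kl}\Psi_{lo}
\le\Psi_{ko}-\Bigl(\tfrac34(z_t-z_{t+1})-20\alpha\rho_tz_t\Bigr)\Gamma_{ko}
\le\vartheta\,\Psi_{ko},\qquad\vartheta:=1-\frac{\alpha}{4000}.
\end{equation}
By (c),
$|\ip{\zeta_k}{v_o}|\le|\ip{\zeta_k}{v_k}|+\|\zeta_k\|\sqrt{\Gamma_{ko}}
\le CK^{-1/2}\Psi_{ko}$. Iterating \eqref{eq:error} gives
\begin{equation}\label{eq:sup}
|E_{ij}|\le CK^{-1/2}\Psi_{ij}\qquad\text{for all }i,j.
\end{equation}
For large $C_0$, this implies $2|E_{ij}|\le\delta\Gamma_{ij}$ and
$|E_{ij}|\le\Psi_{ij}$.

\emph{Step 3 (the precision matrix).}
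For $k\ne r$, let
$\wt\sigma_k^2:=G_{kk}-\sum_{j,l}\wt P_{kj}\wt P_{kl}\wt G_{jl}$. Since
$\sum_j\wt P_{kj}v_j=v_k-\xi_k+\zeta_k$ and $\xi_k\perp\zeta_k$,
\[
\wt\sigma_k^2=\sigma_k^2-2\ip{\zeta_k}{v_k}-\|\zeta_k\|^2
-\sum_{j,l}\wt P_{kj}\wt P_{kl}E_{jl}.
\]
By (b), (c), \eqref{eq:sup} and $\Gamma_{jl}\le\Gamma_{kj}+\Gamma_{kl}$, we get
$|\wt\sigma_k^2/\sigma_k^2-1|\le CK^{-1/2}$. In particular $\wt\sigma_k^2>0$.
Thus $\wt G$ is the covariance of the vector defined by $\wt W_r=0$ and
$\wt W_k=\wt P_k\wt W+\wt\sigma_kZ_k$, with independent standard normals $Z_k$.
The corresponding precision matrix is given by
\[
u^\top\wt\Theta u=\sum_{k\ne r}\wt\sigma_k^{-2}(u_k-\wt P_ku)^2 .
\]
Its kernel is $\mathrm{span}(\one)$, and its variogram is $\wt\Gamma=\Gamma-2E$.

A vertex of $F_t$ creates at most $K_t^2\le4K^2(d/|S_t|)^{1/2}$ edges, and its
position in the order is at most $|S_t|$. So the number of edges is at most
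$|S_T|^2+4K^2\sum_{q\le d}(d/q)^{1/2}\le CK^2d$.

For $u_i=\ip{v_i}y$ we have $u_k-\wt P_ku=\ip{\xi_k-\zeta_k}y$. Here
$\sum_k\sigma_k^{-2}\ip{\xi_k}y^2=\|y\|^2$. By (d) and \eqref{eq:decay},
\[
\sum_k\sigma_k^{-2}\ip{\zeta_k}y^2\le C\sum_tK_t^{-1}\|y\|^2\le CK^{-1}\|y\|^2 .
\]
Hence $|u^\top\wt\Theta u-u^\top\Theta u|\le CK^{-1/2}u^\top\Theta u$, which
completes the proof of \eqref{eq:uniform}.

\emph{Step 4 (a local recursion).}
For an active pair, let $\omega_{ko}:=\sum_l\wt P_{kl}|G_{lo}-G_{ko}|$. Since
$\sum_lP_{kl}G_{lo}=G_{ko}$, we have $|\ip{\zeta_k}{v_o}|\le\omega_{ko}$. By
Cauchy--Schwarz, \eqref{eq:load}, \eqref{eq:acute} and \eqref{eq:growth},
\[
\omega_{ko}^2\le\sigma_k^2\wt A_{ko}(1+U_o(k))^2\sum_l\wt P_{kl}(1+U_o(l))
\le2(1+\Gamma_{ko})^4\wt A_{ko}.
\]
Call a move from $k$ to $l$ \emph{short} if $\Gamma_{lo}\le6K_t\Gamma_{ko}$. By
\eqref{eq:acute},
\[
U_k(l)=\ip{v_k-v_l}{v_o}+\ip{v_k-v_l}{v_k-v_o}\le|G_{lo}-G_{ko}|+\Gamma_{ko}.
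\]
If $\wt P_{kl}>0$, property (a) therefore gives
$\Gamma_{lo}\le3K_t\Gamma_{ko}+K_t|G_{lo}-G_{ko}|$. If the move is not short, it
follows that $|E_{lo}|\le\Gamma_{lo}\le2K_t|G_{lo}-G_{ko}|$. Substituting into
\eqref{eq:error},
\begin{equation}\label{eq:local}
|E_{ko}|\le5K_t(1+\Gamma_{ko})^2\sqrt{\wt A_{ko}}
+\sum_{l\text{ short}}\wt P_{kl}|E_{lo}|.
\end{equation}

Fix an integer $n\ge\log K$. Iterate \eqref{eq:local} from the pair $(i,j)$,
stopping after $n$ moves or as soon as $z(k)\le4^{-n}$. By
\eqref{eq:contraction} and $|E|\le\Psi$, the terms left after $n$ moves total at
most $2\vartheta^n\Gamma_{ij}$. By \eqref{eq:growth}, the expected value of
$\Gamma$ at the stopping pair is at most $2^n\Gamma_{ij}$. So the terms stopped
earlier total at most $2\cdot4^{-n}2^n\Gamma_{ij}$.

Before stopping we have $K_t\le2K16^n$, and each short move multiplies $\Gamma$
by at most $12K16^n$. Let $B_{ij}$ be the expected sum of $\wt A_{ko}$ over the
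active pairs that the pair chain from $(i,j)$ visits before it is stopped.
Cauchy--Schwarz gives
\begin{equation}\label{eq:split}
|E_{ij}|\le4\vartheta^n\Gamma_{ij}+e^{Cn^2}(1+\Gamma_{ij})^2\sqrt{B_{ij}}.
\end{equation}

\emph{Step 5 (summing over a row).}
We show that $\sum_jB_{ij}\le e^{Cn}$. Only rounds with $z_t>4^{-n}$ contribute.
There are at most $Cn$ of them by \eqref{eq:decay}, and they satisfy
$d/|S_t|\le4^{8n}$. Fix such a round. For $o\in S_t$, let $h_{jo}$ be the
probability that the $\wt P$-walk from $j$, stopped on entering $S_{t+1}$, visits
$o$ within $n$ moves. Then $\sum_oh_{jo}\le n+1$.

Summed over $j$, the probability of entering $S_t$ at $o$ is at most
$(d/|S_t|)b^t_o$. By (e) and \eqref{eq:block2},
$\sum_{k\in F_t}b^t_k\wt P_{ko}\le Cb^t_o$. So each further move from $F_t$
multiplies this bound by at most $C$, and
\[
\sum_jh_{jo}\le e^{Cn}\,b^t_o .
\]

Realize the pair chain by two independent $\wt P$-walks, always advancing the
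later one. If it visits an active pair with $k\in F_t$, then all earlier
positions of both walks come after $k$ in the order, and hence lie outside
$S_{t+1}$. The contribution of round $t$ to $\sum_jB_{ij}$ is therefore at most
\[
\sum_j\sum_{k\in F_t}\sum_o(h_{ik}h_{jo}+h_{io}h_{jk})\wt A_{ko}
\le e^{Cn}\Bigl(\sum_{k\in F_t}h_{ik}\sum_ob^t_o\wt A_{ko}
+\sum_oh_{io}\sum_{k\in F_t}\wt A_{ko}\Bigr).
\]
By (e), the expression in parentheses is at most $C(n+1)$. This proves the claim.

Finally, let $0<s\le\delta$. Choose the least integer $n\ge\log K$ with
$16\vartheta^n\le s$; then $n\le C\log(1/s)$. By \eqref{eq:split}, every $j$ with
$2|E_{ij}|>s(1+\Gamma_{ij})^2$ has $B_{ij}\ge s^2e^{-Cn^2}$. There are at most
$s^{-2}e^{Cn^2}\le\exp(C\log^2(1/s))$ such $j$, which is \eqref{eq:rows}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comparison}]
Write $\Delta=\wt\Gamma-\Gamma$. For integers $n$ with $2^{-n}<\delta$, let
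$\mathcal G_n$ be the graph of pairs with
\[
2^{-n}<|\Delta_{ij}|/(1+\Gamma_{ij})^2\le2^{1-n}.
\]
By \eqref{eq:uniform}, these graphs cover all pairs with $\Delta_{ij}\ne0$. By
\eqref{eq:rows}, $\mathcal G_n$ has maximum degree at most $e^{An^2}$. Call a pair
in $\mathcal G_n$ \emph{distant} if $\Gamma_{ij}>128An^2$. The other pairs in
$\mathcal G_n$ satisfy $|\Delta_{ij}|\le s_n:=2^{1-n}(129An^2)^2$.

\emph{Step 1 (pairs that are not distant).}
Take a proper coloring $\chi_n$ of $\mathcal G_n$ with at most $2e^{An^2}$
colors. With independent standard normals $Z_{n,a}$, define
$W'_i:=\sum_n\sqrt{s_n}\,Z_{n,\chi_n(i)}$. Let $G'$ be its covariance and
$\Gamma'$ its variogram. Then $\Gamma'_{ij}\ge|\Delta_{ij}|$ for every pair that
is not distant. For $q$ independent standard normals, Gaussian concentration
gives $\log\EE e^{\sqrt s\max_aZ_a}\le\sqrt{2s\log q}+s/2$. Therefore
\[
\log\EE e^{\max_iW'_i}\le C_A\sum_{n:\,2^{-n}<\delta}n^32^{-n/2}
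\le C_A\sqrt\delta\log^3(1/\delta)=:\varepsilon_1 .
\]
It follows that $\EE_{R+G'}M\le e^{\varepsilon_1}\EE_RM$ for every covariance
matrix $R$.

\emph{Step 2 (distant pairs).}
For each $i$,
\[
\sum_{j:\,\{i,j\}\text{ distant}}|\Delta_{ij}|\,e^{-\Gamma_{ij}/64}
\le\sum_{n:\,2^{-n}<\delta}e^{An^2}2^{1-n}
\sup_{\gamma>128An^2}(1+\gamma)^2e^{-\gamma/64}\le C\delta .
\]
Interpolate from $R_0=G+G'$ to $R_1=\wt G$. Since $\wt\Theta\preceq2\Theta$, we
have $R_t\succeq G/2$ throughout. Only distant pairs contribute positively in
Lemma~\ref{lem:interpolation}. By Lemma~\ref{lem:twopoint} and $\sum_ip_i=1$,
\[
\frac d{dt}\EE_{R_t}M\le\frac12\sum_{\{i,j\}\text{ distant}}
|\Delta_{ij}|e^{-\Gamma_{ij}/64}\,\EE_{R_t}[M(p_i+p_j)]\le C\delta\,\EE_{R_t}M .
\]
Hence $\EE_{\wt G}M\le e^{\varepsilon_1+C\delta}\EE_GM$. Interpolating from
$\wt G+G'$ to $G$ gives the same bound with $G$ and $\wt G$ exchanged. Both
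bounds are uniform in $x$ and $\beta$. Letting $\beta\to\infty$ completes the
proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:density}]
The map $s\mapsto\exp(-e^s)$ is $1$-Lipschitz, which gives the first claim. For
the second, use \eqref{eq:density}. Since $\wt\Gamma e_r=\Gamma e_r$, the
spectral bound gives $|q_{\wt\Gamma}-q_\Gamma|\le\varepsilon q_\Gamma$. It also
gives $\frac12|\log\Det\wt\Theta-\log\Det\Theta|\le(d-1)\varepsilon$. The
logarithm of the normalizing constant $\Lambda_\Gamma(\one)$ changes by at most
$\varepsilon$. Adding the three contributions proves the bound.
\end{proof}

\end{document}
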